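# Diverse Models Select Sharper Minima: A Phase Transition in Stochastic Bidirectional Parameter Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bidirectional parameter updates (SBPU) give each client in federated learning its own copy of the global model, perturbed filter by filter along recent global updates. The purpose is better generalization, but the existing analysis assumes strong convexity, where there is only one minimizer to find. We ask which minimizer SBPU selects when there are many. For wide two-layer linear networks trained with label noise, we derive the exact small-step limit of the algorithm. It depends on the diversity rates $\beta_1,\beta_2$ and the number of clients $K$ through a single number, $\rho=(\beta_1^2+8\beta_2^2)/(2K)$. Every positive $\rho$ keeps the model away from the flattest minimum. Sharpness stays bounded for $\rho<1/2$, diverges at $\rho=1/2$, and grows exponentially for $1/2<\rho<1$, all at zero training loss. The threshold does not depend on the data. In sparse regression, it separates convergence to the minimum $\ell_1$ solution from convergence to a dense one. We trace the effect to the filter-wise shuffle and give two changes that remove it.

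## 1. Introduction

Federated Averaging (FedAvg) [2] starts all clients from the same global model. Mutation-based methods send different clients different nearby models, in the hope that training settles in a flat region containing all of them [3, 4]. Goel et al. [1] proposed a fine-grained version, SBPU. Each filter moves forwards or backwards along one of two global differences, according to a list that is shuffled anew for each layer and client. They report improved accuracy and state a convergence theorem for strongly convex losses.

A strongly convex analysis cannot say whether SBPU finds a better minimizer than FedAvg. There is also a reason to doubt that it does. Its list is balanced over the filters of a layer, but not over the clients. Part of the perturbation therefore survives averaging, enters the next global difference, and is used again. We study two questions: 1) Which zero-loss model does this feedback select? 2) How much diversity can the server add before generalization changes?

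**Our Contributions:** We prove that SBPU follows a closed matrix differential equation as the step size decreases and the width increases, at arbitrary relative rates (Theorem 1). We show that this equation has a flat-to-sharp transition exactly at $\beta_1^2+8\beta_2^2=K$ (Theorem 2). For sparse regression, we identify the limiting predictor on both sides of the transition (Theorem 3). Finally, we show that shuffling over clients restores the behavior of FedAvg, and that using one symbol for the whole model flattens faster than FedAvg (Proposition 4). Full proofs are in the supplementary material.

## 2. Related work

FedMut [3] introduced layer-wise mutation along the last global update, with signs balanced across clients. FedQP [4] biases the mutation direction. Both are motivated by flat minima. We know of no theorem identifying the minimizer selected by these methods or by SBPU.

Label noise is the standard setting for such selection theorems. Blanc et al. [5] identified its regularizing effect. Li et al. [6], using Katzenberger's method [7], proved that it decreases the Hessian trace along the set of minimizers, and that it yields sparse recovery in diagonal networks. The theory extends to Local SGD [8], to other injected noise [10], and to matrix sensing [12]. Wang et al. [9] showed that ordinary momentum leaves the limit unchanged. The remainder of SBPU is a random momentum with mean zero, and we find that it can reverse the effect. These limit theorems hold in fixed dimension and do not cover this feedback. Our proof adapts their projection idea and the perturbed test function method [18].

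Two earlier observations are close to our mechanism. Varre et al. [11] showed that gradient flow conserves a parameter determinant of two-layer linear networks, while label noise shrinks it. We use that determinant and find when SBPU makes it grow. Orvieto et al. [13] showed that independent isotropic noise can increase sharpness in a high-dimensional valley. Their noise is externally prescribed. Ours is generated by the algorithm, and its balance against label noise gives a universal threshold.

Random masking of parameter blocks has also been studied as a curvature regularizer, in centralized [14] and federated [15] training. Our sparse regression result parallels the transition between rich and kernel regimes in [16], where the control parameter is the initialization scale.

## 3. Preliminaries

### 3.1. Network and Federated Training

The network has $m$ hidden channels, with $4\mid m$. Channel $j$ has an encoder filter $u_j\in\mathbb R^{p_1}$ and a decoder filter $v_j\in\mathbb R^{p_2}$. Let $W\in\mathbb R^{p\times m}$, $p=p_1+p_2$, have columns $w_j=(u_j,v_j)$. The output on example $i\le N$ is

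$$f_i(W)=\sum_j u_j^\top B_iv_j=\tfrac12\langle A_i,WW^\top\rangle,\qquad A_i=\begin{pmatrix}0&B_i\\B_i^\top&0\end{pmatrix}.$$

This covers a linear convolution followed by a transposed convolution, matrix sensing, and diagonal networks. Matrix norms and inner products are Frobenius, and $\{A,M\}=AM+MA$.

The residuals are $r_i=f_i-y_i$ and the loss is $\mathcal L=\frac12\sum_i r_i^2$. The examples are split arbitrarily into sets $I_1,\dots,I_K$. Client $k$ has loss $\mathcal L_k=\frac K2\sum_{i\in I_k}r_i^2$, so that $\mathcal L$ is the average of the client losses. In each round it takes $E$ steps

$$\widetilde W\leftarrow\widetilde W-\eta K\sum_{i\in I_k}\big(r_i(\widetilde W)+\varepsilon_i\big)A_i\widetilde W$$

with fresh label noise $\varepsilon_i$. The server averages the results to obtain the next global model.

### 3.2. Stochastic Bidirectional Parameter Updates

Let $W_n$ be the global model, with $W_{-2}=W_{-1}=W_0$. The dual gradients are

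$$g_n=W_n-W_{n-1},\qquad g_n'=W_n-W_{n-2}.$$

For each round, client and layer, the server independently shuffles a list containing $m/4$ copies of each symbol $\pm1,\pm2$. A filter with symbol $\pm1$ is shifted by its part of $\pm\beta_1g_n$. A filter with symbol $\pm2$ is shifted by its part of $\pm2\beta_2g'_n$. Client $k$ starts from the resulting model $W_n+\Xi_n^k$. FedAvg is the case $\beta_1=\beta_2=0$. Define

$$\rho_1=\frac{\beta_1^2}{2K},\qquad \rho_2=\frac{2\beta_2^2}{K},\qquad \rho=\rho_1+2\rho_2,\qquad \tau=\frac{\rho}{1-\rho}.$$

### 3.3. Sharpness

Write

$$M=WW^\top=\begin{pmatrix}P&\Theta\\\Theta^\top&Q\end{pmatrix},\qquad G=\sum_iA_i^2 .$$

The residuals are affine in $M$. We measure sharpness by the Hessian trace. Since $\operatorname{tr}A_i=0$, it equals

$$S=\operatorname{tr}\nabla^2\mathcal L=\sum_i\|A_iW\|^2=\langle G,M\rangle .$$

For $m\ge p$, the flattest zero-loss network has sharpness $S_{\min}=\min\{\langle G,M\rangle:M\succeq0,\ r(M)=0\}$. Let $\mathcal M=\{M\succ0:r(M)=0\}$. The extreme eigenvalues of $G$ are denoted by $\gamma_{\min}$ and $\gamma_{\max}$.

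## 4. Methodology

### 4.1. The Limit Equation

Let $\operatorname{bd}$ set the two off-diagonal blocks of a matrix to zero. We will show that SBPU follows

$$\dot M=-\tfrac12\{G,M\}+\tau\,\mathcal N(M)+\{\Lambda,M\},\qquad \mathcal N(M)=\operatorname{bd}\Big(\sum_iA_iMA_i\Big).\tag{1}$$

Here $\Lambda=\sum_i\lambda_iA_i$ is chosen to keep $r(M)=0$.

The first term is the known flattening effect of label noise. The second comes from SBPU. Label noise moves all filters together, in directions that gradient descent can undo. The server then repeats this motion with a different random coefficient for each filter. In a wide network, the repeated motion hardly changes the outputs, so gradient descent leaves it in place. Its accumulated relative variance is $\rho+\rho^2+\dots=\tau$.

### 4.2. Convergence Analysis

**Assumption 1:** The $B_i$ are linearly independent, $y\neq0$, and $G\succ0$.

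**Assumption 2:** The label noises are i.i.d., bounded, centered and independent of the shuffles, with variance $\sigma^2>0$.

**Assumption 3:** $\rho<1$.

**Assumption 4:** Training starts at zero loss, with $W_0W_0^\top=M_0$ for a fixed $M_0\in\mathcal M$.

The condition $G\succ0$ only discards weight components that never move. Assumption 3 keeps the perturbations of the same order as the step size. We use these assumptions throughout. Equation (1) then has a unique solution $M(t)\in\mathcal M$ for all $t\ge0$ (Lemma 1).

**Theorem 1. (Limit of SBPU)** *Let $\Delta=E\sigma^2\eta^2$ and fix $T>0$. Consider any sequence of runs in which $\eta\to0$ and the largest column norm of $W_0$ tends to $0$. Then*

$$\max_{n\Delta\le T}\big\|W_nW_n^\top-M(n\Delta)\big\|\longrightarrow0\quad\text{in probability.}$$

The condition on $W_0$ says that the network is wide and no channel dominates. For example, take $W_0=M_0^{1/2}O$, where $O$ is uniformly random with orthonormal rows, and let $m\to\infty$.

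## 5. Results Obtained

### 5.1. Sharpness of the Selected Minimum

**Theorem 2. (Flat-to-Sharp Transition)** *Let $S(t)=\langle G,M(t)\rangle$ and $\chi=\gamma_{\max}/\gamma_{\min}$.*

1. *If $\rho=0$, then $S$ is nonincreasing.*
2. *If $0\le\rho<1/2$, there is $C$, depending only on the data and $\rho$, such that*
$$\frac{S_{\min}}{\sqrt{1-\tau/\chi}}\le\liminf_{t\to\infty}S(t)\le\limsup_{t\to\infty}S(t)\le C .$$
3. *If $\rho=1/2$, then $S(t)\to\infty$.*
4. *If $1/2<\rho<1$, then*
$$S(t)\ge p\,(\det G\,\det M_0)^{1/p}\exp\Big(\frac{2\rho-1}{1-\rho}\,\frac{\operatorname{tr}G}{p}\,t\Big).$$

The threshold is independent of the data, their distribution over clients, the number of local steps, the noise level and the initialization.

Together, Theorems 1 and 2 say the following about the algorithm itself. If $\rho\ge1/2$, then for every $R$ there is a $T$ such that, with probability tending to one, the model at round $\lfloor T/\Delta\rfloor$ has sharpness above $R$. Its training loss meanwhile tends to zero.

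### 5.2. Generalization in Sparse Regression

Let $B_i=\operatorname{diag}(x_i)$, where the $x_i$ are the rows of $X\in\mathbb R^{N\times d}$. The network is then a linear predictor with coefficients $\theta_k=\Theta_{kk}$. Put $\gamma_k=\sum_iX_{ik}^2$.

**Theorem 3. (Loss of Sparse Recovery)**

1. *If $0\le\rho<1/2$, then from every $M_0$ the predictor $\theta(t)$ approaches the set of minimizers of $\sum_k\gamma_k|\theta_k|$ subject to $X\theta=y$, and*
$$S(t)\to S_{\min}\sqrt{\frac{1-\rho}{1-2\rho}} .$$
2. *If $1/2<\rho<1$ and all $\gamma_k$ are equal, then*
$$\theta(t)\to\theta_\infty=\Omega X^\top(X\Omega X^\top)^{-1}y$$
*for a positive diagonal matrix $\Omega$. If every $N$ columns of $X$ are independent, $\theta_\infty$ has at least $d-N+1$ nonzero entries. If $M_0=M^\circ+\alpha I$ with $M^\circ\succeq0$ fixed, then $\theta_\infty$ tends to the minimum $\ell_2$ solution $X^+y$ as $\alpha\to\infty$.*

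Part 1 shows that the lower bound in Theorem 2 is attained when $\chi=1$.

For a concrete comparison, let the columns of $X$ be independent and uniform on the unit sphere. Let $y=X\theta^\circ$ with $\theta^\circ$ having $s_0\le d-N$ nonzero entries. With high probability, $\ell_1$ minimization recovers $\theta^\circ$ once $N$ is a sufficiently large multiple of $s_0\log d$ [17]. Below the threshold, SBPU then recovers $\theta^\circ$ from every $M_0$. Above it, SBPU does so from none. Its large-initialization limit has mean squared error $(1-N/d)\|\theta^\circ\|^2$, because $\mathbb E[X^+X]=(N/d)I$ by symmetry.

The experiments in [1] use $K=10$, $\beta_1=\beta$ and $\beta_2=\beta^2$, for which the threshold is $\beta\approx1.028$. Table 1 evaluates our formula at their values of $\beta$.

| Setting in [1] | $\beta$ | $\rho$ | $\lim S/S_{\min}$ |
|---|---|---|---|
| MNIST | 0.025 | $3.1\times10^{-5}$ | 1.00002 |
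| CIFAR10 | 0.15 | $1.3\times10^{-3}$ | 1.0007 |
| FMNIST | 0.25 | $4.7\times10^{-3}$ | 1.0024 |
| SVHN | 1.1 | 0.646 | $\infty$ |

*Table 1. Limiting sharpness of a diagonal network at the published diversity rates. These are computed values, not measurements on the four datasets.*

### 5.3. Ablation Study

We keep the shifts unchanged and alter only the assignment of symbols. Let $M^{\rm avg}(t)$ solve (1) with $\tau=0$.

**Proposition 4. (Two Repairs)**

1. *Suppose $4\mid K$. For each filter, shuffle $K/4$ copies of each symbol over the clients. Then Theorem 1 holds with limit $M^{\rm avg}(t)$, for all $\beta_1,\beta_2$ and without Assumption 3.*
2. *Let each client independently draw one uniform symbol per round and use it for all filters. Then Theorem 1 holds with limit $M^{\rm avg}\big(t/(1-\rho)\big)$.*

The first assignment follows the balancing idea of FedMut [3]. It shows that exploring a neighborhood contributes nothing by itself at this time scale. The second flattens $1/(1-\rho)$ times faster than FedAvg. Perturbations with the same distribution on each filter can thus accelerate flattening or reverse it, depending only on how they are correlated.

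## 6. Conclusion and Future Work

On wide two-layer linear networks with label noise, SBPU works against the preference for flat minima. It overcomes that preference exactly when $\beta_1^2+8\beta_2^2\ge K$. Changing the assignment of symbols removes the effect.

Our long-time statements are taken after the limit in Theorem 1. They do not assert unbounded sharpness at a fixed width and step size. They also do not contradict the accuracies in [1], which were obtained with a nonlinear generator trained by Adam. Finite-width behavior over longer times, nonlinear activations, deeper networks and the case $\rho\ge1$ remain open.

---

# Supplementary Material

## A. Basic Properties of the Limit Equation

For $M=WW^\top\succ0$, the matrix $H_{ik}(M)=\operatorname{tr}(A_iA_kM)=\langle A_iW,A_kW\rangle$ is positive definite. Hence the multiplier in (1) is unique and smooth in $M$.

In this section and Section C, take $W=M^{1/2}$. Let $\Pi^\perp$ be the orthogonal projection onto the span of the $A_iW$, and let $\Pi=I-\Pi^\perp$.

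**Lemma 1.** *The solution of (1) exists in $\mathcal M$ for all $t\ge0$ and satisfies*

$$\dot S=-\|\Pi(GW)\|^2+\tau\langle G,\mathcal N(M)\rangle,\tag{2}$$

$$\tfrac{d}{dt}\operatorname{tr}M=(\tau-1)S+\langle\Pi^\perp W,GW\rangle,\tag{3}$$

$$\tfrac{d}{dt}\log\det M\ge(\tau-1)\operatorname{tr}G.\tag{4}$$

*The last inequality is strict when $\tau>0$.*

*Proof.* Since $\langle A_i,\mathcal N(M)\rangle=0$, the constraint reads $\langle A_iW,(\Lambda-G/2)W\rangle=0$ for all $i$. Thus $\Lambda W=\frac12\Pi^\perp(GW)$. Also $\mathcal N(M)\succeq0$ and $\operatorname{tr}\mathcal N(M)=S$. Pairing (1) with $G$ and with $I$ gives (2) and (3).

As $\operatorname{tr}\Lambda=0$,

$$\tfrac d{dt}\log\det M=-\operatorname{tr}G+\tau\operatorname{tr}(M^{-1}\mathcal N(M)).$$

The two blocks of $\mathcal N(M)$ are $\sum_iB_iQB_i^\top$ and $\sum_iB_i^\top PB_i$. Both are positive definite because $G\succ0$. The first diagonal block of $M^{-1}$ is

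$$P^{-1}+P^{-1}\Theta(Q-\Theta^\top P^{-1}\Theta)^{-1}\Theta^\top P^{-1}.$$

The added term is positive semidefinite, and it is nonzero because $y\ne0$ forces $\Theta\neq0$. Likewise, the second diagonal block of $M^{-1}$ is at least $Q^{-1}$. Therefore

$$\operatorname{tr}(M^{-1}\mathcal N(M))>\sum_i\Big(\|P^{-1/2}B_iQ^{1/2}\|^2+\|P^{1/2}B_iQ^{-1/2}\|^2\Big)\ge2\sum_i\|B_i\|^2=\operatorname{tr}G .$$

The second inequality holds because the two matrices in each summand have inner product $\|B_i\|^2$. This proves (4).

Finally, (2) gives $\dot S\le\tau\gamma_{\max}S$. Together with (4), this keeps $M$ in a compact subset of $\mathcal M$ on bounded time intervals. ∎

## B. Proof of Theorem 1

### B.1. A Test Function

Regard $V_i(M)=\{A_i,M\}$ as vector fields that differentiate functions of $M$. Then $V_ir_k=H_{ik}$. The field $V=\sum_ir_iV_i$ satisfies $Vr=Hr$.

**Lemma 2.** *There is a smooth map $\Psi$ from positive definite to symmetric matrices such that, locally uniformly near $\mathcal M$,*

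$$\Psi(M)-M,\quad V_i\Psi,\quad \sum_iV_i^2\Psi\quad\text{are }O(|r|),\qquad V\Psi=O(|r|^3).$$

*On $\mathcal M$, the field $\mathcal F(M)=\partial\Psi(M)\big[-\frac12\{G,M\}+\tau\mathcal N(M)\big]$ equals the right side of (1).*

*Proof.* Put $U_k=\sum_i(H^{-1})_{ki}V_i(M)$ and $\Psi_1=M-\sum_kr_kU_k$. Then $V\Psi_1=-\sum_{k,l}r_kr_lV_lU_k$. Each entry of this matrix has the form $-r^\top C(M)r$, with $C$ symmetric. Let $\Gamma(M)$ be the unique solution of $H\Gamma+\Gamma H=C$, and add $r^\top\Gamma r$ to the corresponding entry of $\Psi_1$. The resulting map $\Psi$ satisfies $V\Psi=O(|r|^3)$.

On $\mathcal M$, we have $\Psi(M)=M$ and

$$\partial\Psi[Y]=Y-\sum_i(H^{-1}\partial r[Y])_iV_i.$$

This is the projection onto $\ker\partial r$ along the $V_i$. It gives the claim about $\mathcal F$, and also $V_i\Psi=0$ on $\mathcal M$.

Next apply $V_kV_l$ to $\sum_ir_iV_i\Psi=O(|r|^3)$, whose left side vanishes to third order on $\mathcal M$. There we obtain

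$$\sum_i\big(H_{li}V_kV_i\Psi+H_{ki}V_lV_i\Psi\big)=0.$$

Contracting with $(H^{-1})_{kl}$ gives $\sum_iV_i^2\Psi=0$ on $\mathcal M$. Since $r$ is affine and onto, a smooth function vanishing on $\mathcal M$ is $O(|r|)$ nearby. ∎

### B.2. One Round

Write $M_n=W_nW_n^\top$ and fix a small $\epsilon>0$. Let $n_*$ be the first round at which

$$n\Delta\ge T,\quad\text{or}\quad\|M_n-M(n\Delta)\|>\epsilon,\quad\text{or}\quad\|g_n\|+\|g_n'\|>\epsilon.$$

For small $\epsilon$ and $\eta$, the Gram matrices of all models in a round $n<n_*$ stay in a fixed compact set of positive definite matrices. All estimates below concern such rounds, and constants do not depend on $m$ or $\eta$.

We omit the index $n$ when it is clear, and write $\mathbb E_n$ for expectation given the past. A subscript $j$ denotes a column. Set

$$e=\eta+\|g\|+\|g'\|,\qquad e_j=\eta\|w_j\|+\|g_j\|+\|g_j'\|,\qquad \omega=\max_j\|w_j\|,$$

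and let $D=W_{n+1}-W_n$ and $\Xi=\frac1K\sum_k\Xi^k$.

On each filter, $\Xi$ equals $ag+bg'$, where $a,b$ are bounded and centered, with $\mathbb Ea^2=\rho_1$, $\mathbb Eb^2=\rho_2$ and $\mathbb Eab=0$. The two layers are shuffled independently. Within a layer, the $a$'s of distinct filters have correlation $-1/(m-1)$, and so do the $b$'s. Hence

$$\mathbb E_n\Xi\Xi^\top=\operatorname{bd}(\rho_1gg^\top+\rho_2g'g'^\top),\qquad \mathbb E_n\|\Xi W^\top\|^2\le C\omega^2e^2.\tag{5}$$

Each local step multiplies the model on the left by a $p\times p$ matrix. Thus

$$W_{n+1}=\frac1K\sum_kZ_k(W+\Xi^k),\qquad Z_k=I+O(\eta).\tag{6}$$

In particular, every local iterate $\widetilde W$ is within $Ce$ of $W$. Let $-\zeta_i$ be the sum of the $E$ noises on example $i$ in this round. The $\zeta_i$ are independent of one another and of $\Xi$, and $\eta^2\mathbb E\zeta_i^2=\Delta$. Summing the local steps gives

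$$D=\Xi+\eta\sum_i\zeta_iA_iW+O\big(\eta(|r|+e)\big).\tag{7}$$

Each $\Xi^k$ is centered, and each noise is independent of the iterate to which it is applied. So $\mathbb E_n[\widetilde W-W]=O(\eta(|r|+e))$. Expanding $\nabla\mathcal L_k(\widetilde W)$ about $W$ now gives

$$\mathbb E_nD=-\eta E\sum_ir_iA_iW+O(\eta^2|r|+\eta e^2).\tag{8}$$

### B.3. Moment Bounds

**Lemma 3.** *There is $q\in(2,3)$ such that*

$$\mathbb E[e_n^q1_{n\le n_*}]\le C\eta^q,\qquad \mathbb E[|r_n|^q1_{n\le n_*}]\le C\eta^{q/2}.$$

*Moreover, $\max_{n\le n_*}(e_n+|r_n|)$ and $\max_{n<n_*}\omega_n$ tend to zero in probability.*

*Proof.* **Dual gradients.** Let $\mu=\rho_2+(1-\rho)/3\in(0,1)$ and define the norm $\phi(g,g')^2=(1-\mu)\|g\|^2+\mu\|g'\|^2$. Then

$$\mathbb E_n\phi(\Xi,\Xi+g)^2=(\rho_1+\mu)\|g\|^2+\rho_2\|g'\|^2\le\frac{2+\rho}{3}\,\phi(g,g')^2.\tag{9}$$

Also $\phi(\Xi,\Xi+g)\le C\phi(g,g')$ always. So the contraction persists in $L^q$ for some $q\in(2,3)$. The same argument applies to each column.

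The next pair of dual gradients is $(D,D+g)$. By (6) and Minkowski's inequality, there is $\vartheta<1$ such that, for small $\eta$,

$$\mathbb E_n\phi_{n+1}^q\le\vartheta\phi_n^q+C\eta^q,\qquad \mathbb E_n\phi_{n+1,j}^q\le\vartheta\phi_{n,j}^q+C\eta^q\|w_j\|^q.\tag{10}$$

Here $\phi_n=\phi(g_n,g'_n)$, and $\phi_{n,j}$ is its version for column $j$. Iterating gives the first moment bound. Summing it over $O(\eta^{-2})$ rounds gives $\mathbb E\max_{n\le n_*}e_n^q=O(\eta^{q-2})$.

**Residuals.** The increment of $r$ is $O(e)$. By (8), its conditional mean is $-\eta EHr+O(e^2)$. Taylor's formula and Young's inequality give, for some $c_0>0$,

$$\begin{aligned}\mathbb E_n|r_{n+1}|^q&\le(1-2c_0\eta)|r|^q+C(|r|^{q-2}e^2+e^q)\\&\le(1-c_0\eta)|r|^q+C\eta^{1-q/2}e^q.\end{aligned}$$

Since $r_0=0$, iteration gives the second moment bound. The last term, summed over $n<n_*$, has expectation $O(\eta^{q/2-1})$. Adding the conditional expectation of its remaining sum to the stopped process $|r_n|^q$ produces a nonnegative supermartingale. The maximal inequality gives $\max_{n\le n_*}|r_n|\to0$ in probability.

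**Channels.** Define

$$\nu(W)=\sum_j\big(w_j^\top(WW^\top)^{-1}w_j\big)^{q/2},$$

which is comparable to $\sum_j\|w_j\|^q$. This quantity is invariant under invertible left multiplication. With $\bar Z=\frac1K\sum_kZ_k$, equation (6) therefore gives

$$\nu(W_{n+1})=\nu(W+\widehat\Xi),\qquad \widehat\Xi=\Xi+\frac1K\sum_k(\bar Z^{-1}Z_k-I)\Xi^k.$$

Column $j$ of $\widehat\Xi$ is $O(e_j)$, with conditional mean $O(\eta e_j)$. Adding $\widehat\Xi$ changes the Gram matrix by $O(e)$, with conditional mean $O(e^2)$.

The function $(w,M)\mapsto(w^\top M^{-1}w)^{q/2}$ is $C^2$. Its derivatives of total order at most two, with $l$ derivatives in $w$, are $O(\|w\|^{q-l})$. So the conditional mean increment of summand $j$ is at most

$$C\Big(\|w_j\|^{q-1}\eta e_j+(\|w_j\|+e_j)^{q-2}e_j^2+(\|w_j\|+e_j)^qe^2\Big).$$

Since $\|w_j\|\le e_j/\eta$, this is at most $C(e^2\|w_j\|^q+\eta^{2-q}e_j^q)$. Combining it with (10), we find for a large constant $C_1$ that

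$$\mathcal U_n=\nu(W_n)+C_1\eta^{2-q}\sum_j\phi_{n,j}^q\qquad\text{satisfies}\qquad\mathbb E_n\mathcal U_{n+1}\le(1+Ce_n^2)\mathcal U_n.$$

Thus $\mathcal U_n/\prod_{l<n}(1+Ce_l^2)$, stopped at $n_*$, is a nonnegative supermartingale. It starts at $O(\omega_0^{q-2})\to0$. The products are bounded in probability, because $\mathbb E\sum_{n<n_*}e_n^2=O(1)$. The maximal inequality gives $\max_{n<n_*}\omega_n\to0$ in probability. ∎

### B.4. Identification of the Limit

Put

$$\delta_n=\eta|r|^3+\eta|r|e+e^3+\omega^2e^2 .$$

By Lemma 3, the first three terms, restricted to $n<n_*$, have expectations $O(\eta^{1+q/2})$, $O(\eta^{5/2})$ and $O(\eta^q)$. All are $o(\eta^2)$. The last term sums to at most $(\max\omega_n^2)\sum e_n^2$. Hence

$$\sum_{n<n_*}\delta_n\to0\quad\text{in probability.}\tag{11}$$

Let $F(W)=\Psi(WW^\top)$. Its first three derivatives are bounded independently of $m$. We expand $F(W+D)$ to second order and take conditional expectations.

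By (8) and $V\Psi=O(|r|^3)$, the linear term contributes $O(\delta_n)$. By (7), the quadratic term splits into two parts, up to $O(\delta_n)$. The first is, by (5),

$$\tfrac12\mathbb E_n\partial^2F[\Xi,\Xi]=\partial\Psi[\mathbb E_n\Xi\Xi^\top]+O(\omega^2e^2).$$

For the second, differentiate $F(\exp(sA_i)W)$ twice at $s=0$ to get

$$\frac\Delta2\sum_i\partial^2F[A_iW,A_iW]=\frac\Delta2\Big(\sum_iV_i^2\Psi-\partial\Psi[\{G,M_n\}]\Big).$$

Lemma 2 now gives

$$\mathbb E_n[F(W_{n+1})-F(W_n)]=\partial\Psi\Big[\mathbb E_n\Xi\Xi^\top-\frac\Delta2\{G,M_n\}\Big]+O(\delta_n).\tag{12}$$

To account for the feedback, define

$$R_n=\frac{1}{1-\rho}\operatorname{bd}\big((\rho_1+\rho_2)g_ng_n^\top+\rho_2g_n'g_n'^\top\big).$$

By (7) and (8), up to $O(\delta_n)$,

$$\begin{aligned}\mathbb E_n\operatorname{bd}(DD^\top)&=\mathbb E_n\Xi\Xi^\top+\Delta\mathcal N(M_n),\\ \mathbb E_n\operatorname{bd}\big((D+g)(D+g)^\top\big)&=\mathbb E_n\operatorname{bd}(DD^\top)+\operatorname{bd}(gg^\top).\end{aligned}$$

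Substituting these and using (5) yields

$$\mathbb E_n[R_{n+1}-R_n]=\tau\Delta\,\mathcal N(M_n)-\mathbb E_n\Xi\Xi^\top+O(\delta_n).\tag{13}$$

Let $Y_n=\Psi(M_n)+\partial\Psi(M_n)[R_n]$. The change in the base point of $\partial\Psi$ over one round costs $O(e^3)$. So the terms $\mathbb E_n\Xi\Xi^\top$ in (12) and (13) cancel, leaving

$$\mathbb E_n[Y_{n+1}-Y_n]=\Delta\mathcal F(M_n)+O(\delta_n).$$

By (7) and $V_i\Psi=O(|r|)$, we also have

$$Y_{n+1}-Y_n=\partial\Psi[\Xi W^\top+W\Xi^\top]+O(\eta|r|+e^2).$$

By (5), its conditional second moment is $O(\delta_n)$. The predictable quadratic variation of the martingale part of $Y$ therefore tends to zero in probability, by (11). Stopping and Doob's inequality show that this martingale tends to zero uniformly in probability.

Lemmas 2 and 3 give $\max_{n\le n_*}\|Y_n-M_n\|\to0$. Consequently,

$$\max_{n\le n_*}\Big\|M_n-M_0-\Delta\sum_{l<n}\mathcal F(M_l)\Big\|\to0\quad\text{in probability.}$$

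Since $\mathcal F$ is smooth, Gronwall's inequality gives $\max_{n\le n_*}\|M_n-M(n\Delta)\|\to0$ in probability. We also know that $\max_{n\le n_*}e_n\to0$. So, with probability tending to one, the process stops only because $n_*\Delta\ge T$. ∎

## C. Proof of Theorem 2

**Parts 1 and 4.** Part 1 follows from (2). Part 4 follows from (4) and the arithmetic–geometric mean inequality $\langle G,M\rangle\ge p(\det G\det M)^{1/p}$.

**Part 3.** Here $\tau=1$, so $\log\det M$ increases strictly. Fix $R$. The set

$$\{M\in\mathcal M:\ \langle G,M\rangle\le R,\ \det M\ge\det M_0\}$$

is compact. On it, $\log\det M$ is bounded and its time derivative has a positive lower bound. The trajectory therefore spends finite total time with $S\le R$, for every $R$. Since $\dot S\le\gamma_{\max}S$, any time with $S\le R$ is followed by a unit interval with $S\le R\exp(\gamma_{\max})$. Hence $S\to\infty$.

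**Part 2, upper bound.** We first show that $\|\Pi^\perp W\|=o(\|W\|)$ as $\|W\|\to\infty$ through invertible $p\times p$ matrices with $r(WW^\top)=0$.

Otherwise, for some $\epsilon>0$, the semialgebraic set of such matrices with $\|\Pi^\perp W\|\ge\epsilon\|W\|$ is unbounded. We use the analytic curve selection lemma [19]: a point in the closure of a semialgebraic set is the value at $0$ of a real analytic curve that lies in the set for small positive parameters. Apply it at the origin after the inversion $W\mapsto W/\|W\|^2$. This gives a curve in our set with a convergent Laurent expansion

$$W(s)=s^{-l}(W^\circ+O(s)),\qquad l\ge1,\quad W^\circ\ne0 .$$

Then $sW'(s)=-lW(s)+o(\|W(s)\|)$. The residuals vanish along the curve, so $\Pi^\perp W'(s)=0$. Thus $\|\Pi^\perp W(s)\|=o(\|W(s)\|)$, a contradiction.

For $\tau<1$, equation (3) now gives

$$\tfrac d{dt}\operatorname{tr}M\le-\tfrac12(1-\tau)\gamma_{\min}\operatorname{tr}M$$

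whenever $\operatorname{tr}M$ exceeds a constant depending only on the data and $\tau$. This proves the upper bound.

**Part 2, lower bound.** The semidefinite program defining $S_{\min}$ is strictly feasible, so its dual optimum is attained. That is, there is $\Lambda^*$ in the span of the $A_i$ with $\Lambda^*\preceq G$ and $\langle\Lambda^*,M\rangle=S_{\min}$ on $\mathcal M$.

Conjugation by $\operatorname{diag}(I,-I)$ fixes $G$ and negates $\Lambda^*$. Hence $-G\preceq\Lambda^*\preceq G$, which implies $\Lambda^*G^{-1}\Lambda^*\preceq G$. Since $\Pi(\Lambda^*W)=0$, for every real $x$ we have

$$\begin{aligned}\|\Pi(GW)\|^2&\le\|(G-x\Lambda^*)W\|^2\\&\le\gamma_{\max}\big\langle(G-x\Lambda^*)G^{-1}(G-x\Lambda^*),M\big\rangle\\&\le\gamma_{\max}\big((1+x^2)S-2xS_{\min}\big).\end{aligned}$$

Take $x=S_{\min}/S$ and use $\langle G,\mathcal N(M)\rangle\ge\gamma_{\min}S$ in (2). This gives

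$$\tfrac12\tfrac d{dt}S^2\ge\gamma_{\max}S_{\min}^2-(\gamma_{\max}-\tau\gamma_{\min})S^2 .$$

Integrating this linear inequality for $S^2$ proves the lower bound. ∎

## D. Proof of Theorem 3

Put $s_k=P_{kk}+Q_{kk}$, so that $s_k>2|\theta_k|$. Let $h=X^\top\lambda$ and $\iota_k=\sqrt{s_k^2-4\theta_k^2}$. Equation (1) gives

$$\dot\theta_k=-\gamma_k\theta_k+h_ks_k,\qquad \dot s_k=(\tau-1)\gamma_ks_k+4h_k\theta_k,\qquad \iota_k\dot\iota_k=\gamma_k(\tau s_k^2-\iota_k^2).\tag{14}$$

Here $S=\sum_k\gamma_ks_k$. Also $S_{\min}=2\sum_k\gamma_k|\theta_k^*|$, where $\theta^*$ is any minimizer of the weighted $\ell_1$ problem.

**Part 1.** Let $\kappa=\sqrt\tau$, $c=\sqrt{1-\tau}$ and $\mathcal E=\sum_k\gamma_k(s_k-\kappa\iota_k)$. By Cauchy–Schwarz, $s_k\ge\kappa\iota_k+2c|\theta_k|$. Thus

$$\mathcal E\ge2c\sum_k\gamma_k|\theta_k|\ge cS_{\min}.\tag{15}$$

Using (14) and $h\cdot\dot\theta=\lambda\cdot X\dot\theta=0$, we obtain

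$$\dot{\mathcal E}=-\sum_k\frac{4\dot\theta_k^2}{s_k}-\sum_k\frac{\gamma_k^2(\iota_k-\kappa s_k)^2(\iota_k+\kappa s_k)}{s_k\iota_k}\le0 .$$

Since $\mathcal E\ge(1-\kappa)S$, all variables $s_k,\theta_k,\iota_k$ are bounded.

It remains to show that $\mathcal E$ reaches its lower bound in the limit. Define

$$z_k^\pm=s_k\pm2\theta_k,\qquad \alpha_k^\pm=\frac{|\theta_k^*|}{2c}\,(1\pm c\operatorname{sgn}\theta_k^*)^2,$$

$$\Phi=\sum_k\big(s_k-\alpha_k^+\log z_k^+-\alpha_k^-\log z_k^-\big).$$

The function $\Phi$ is bounded below along the trajectory. By (14),

$$\tfrac d{dt}\log z_k^\pm=\tau\gamma_ks_k/z_k^\pm-\gamma_k\pm2h_k.$$

We have $\alpha_k^+-\alpha_k^-=2\theta_k^*$ and $h\cdot(\theta-\theta^*)=0$, so the terms containing $h$ cancel in $\dot\Phi$. Moreover, $\alpha_k^++\alpha_k^-=(1+c^2)|\theta_k^*|/c$, and Cauchy–Schwarz gives

$$s_k\Big(\frac{\alpha_k^+}{z_k^+}+\frac{\alpha_k^-}{z_k^-}\Big)\ge\frac12\Big(\sqrt{\alpha_k^+}+\sqrt{\alpha_k^-}\Big)^2=\frac{|\theta_k^*|}{c}.$$

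Therefore $\dot\Phi\le-c^2S+cS_{\min}$, and so $c^2\int_0^tS\le cS_{\min}t+O(1)$.

Equation (14) also gives $\dot\iota_k\ge2\gamma_k(\kappa s_k-\iota_k)$. Hence $\int_0^t\sum_k\gamma_k\iota_k\ge\kappa\int_0^tS-O(1)$. Combining the two estimates with the monotonicity of $\mathcal E$,

$$t\,\mathcal E(t)\le\int_0^t\mathcal E\le c^2\int_0^tS+O(1)\le cS_{\min}t+O(1).$$

Thus every limit point gives equality throughout (15). At such a point, $\theta$ solves the weighted $\ell_1$ problem and $2|\theta_k|=cs_k$ for all $k$. It follows that $S\to S_{\min}/c$, which is the stated limit.

**Part 2.** Write $\gamma_k=\gamma$, $\xi=(\tau-1)\gamma>0$ and $\iota_0=\min_k\iota_k(0)$. The last equation in (14) gives $s_k\ge\iota_k\ge\iota_0\exp(\xi t)$.

The constraint $X\dot\theta=0$ reads $X\operatorname{diag}(s)X^\top\lambda=\gamma y$. As $X$ has full row rank, $|h|\le C\exp(-\xi t)/\iota_0$, with $C$ depending only on the data. By (14),

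$$\Big|\tfrac d{dt}\log s_k-\xi\Big|\le2|h_k|.$$

Hence $s_k\exp(-\xi t)$ converges to a positive number $\Omega_{kk}$, and

$$\big|\log(\Omega_{kk}/s_k(0))\big|\le \frac{2C}{\xi\iota_0}.\tag{16}$$

It follows that $\operatorname{diag}(s)h\to\gamma\theta_\infty$. Then $\dot\theta=-\gamma(\theta-\theta_\infty)+o(1)$, so $\theta\to\theta_\infty$.

If $N$ entries of $\theta_\infty$ vanished, the nonzero vector $(X\Omega X^\top)^{-1}y$ would be orthogonal to $N$ columns of $X$. This is impossible when those columns are independent.

Finally, for $M_0=M^\circ+\alpha I$ we have $\iota_0\ge2\alpha$ and $s_k(0)=2\alpha+O(1)$. By (16), $\Omega/(2\alpha)\to I$. Hence $\theta_\infty\to X^+y$. ∎

## E. Proof of Proposition 4

**Part 1.** Each $\Xi^k$ is still centered and satisfies the same size bounds, but now $\Xi=0$ exactly. Section B applies with $\rho_1=\rho_2=0$.

**Part 2.** Now $\Xi=ag+bg'$ with a single pair $(a,b)$, whose moments are as before. Define $n_*$ using the curve $M^{\rm avg}(t/(1-\rho))$. Equations (6)–(10) and the bounds on $e$ and $r$ in Lemma 3 remain valid. Drop the term $\omega^2e^2$ from $\delta_n$ and use

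$$Y_n=F(W_n)+\frac{(\rho_1+\rho_2)\,\partial^2F[g_n,g_n]+\rho_2\,\partial^2F[g_n',g_n']}{2(1-\rho)},$$

with derivatives taken at $W_n$. We have $\mathbb E_n\partial^2F[\Xi,\Xi]=\rho_1\partial^2F[g,g]+\rho_2\partial^2F[g',g']$. So the cancellation in (12) and (13) holds with the quadratic form $\frac12\partial^2F$, and gives

$$\mathbb E_n[Y_{n+1}-Y_n]=(1+\tau)\Delta\,\partial\Psi\big[-\tfrac12\{G,M_n\}\big]+O(\delta_n).$$

It remains to control the martingale term $\partial F[\Xi]$. Put $\psi_n=\partial F(W_n)[g_n]$ and $\psi_n'=\partial F(W_n)[g_n']$. By (7) and Lemma 2,

$$\psi_{n+1}=a\psi_n+b\psi_n'+O(\eta|r|+e^2),\qquad \psi_{n+1}'=\psi_{n+1}+\psi_n+O(e^2).$$

The contraction (9) applies to this pair, which starts at zero. It yields

$$\mathbb E\sum_{n<n_*}\big(\|\psi_n\|^2+\|\psi_n'\|^2\big)\le C\,\mathbb E\sum_{n<n_*}\big(\eta^2|r_n|^2+e_n^4\big)\to0 .$$

Since $\partial F[\Xi]=a\psi_n+b\psi_n'$, the martingale part of $Y$ vanishes in the limit. The rest of Section B.4 is unchanged, and the time factor is $1+\tau=1/(1-\rho)$. ∎
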